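\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=orange,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rp}{\mathcal{R}_{\rm PCA}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\KL}{{\sf KL}}
\newcommand{\sI}{{\sf I}}
\newcommand{\sK}{{\sf K}}
\newcommand{\sH}{{\sf H}}
\newcommand{\sN}{{\sf N}}
\newcommand{\sW}{{\sf W}_2}
\newcommand{\Tail}{{\sf Tail}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\Large\bf End-to-End Score Matching versus PCA: Exact Recovery and a Sharp Dominance Threshold for Diffusion Models on Low-Dimensional Data}
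\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score network with a linear encoder and decoder learns a subspace as a by-product of denoising. This paper determines when that subspace is more accurate than the one found by principal component analysis (PCA). The data are $x=Az+\sigma\xi\in\R^D$, with an arbitrary sub-Gaussian latent variable $z\in\R^d$ and Gaussian noise $\xi$. For $\sigma=0$ and a small early-stopping time $t_0$, we show that the estimator of Chen, Huang, Zhao and Wang recovers the subspace exactly. For $\sigma>0$, we find the exact first-order error of a well-trained network for sample size $n$ and every $D=o(n)$. This error is at most that of PCA for \emph{every} latent distribution if and only if $e^{t_0}-1\le 2\sigma^2$. In this range it is strictly smaller unless $z$ is a centered Gaussian, and the gain can approach a factor of nine. With a skip connection matched to $\sigma$, the error tends to the Cram\'er--Rao bound as $t_0\to0$. Finally, score matching can find the subspace below the spectral threshold, where PCA is asymptotically orthogonal to it.
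\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process, with a score function learned by denoising \citep{ho2020,song2021}. Their success in high dimensions is often attributed to low-dimensional structure in the data. \citet{chen2023} made this precise for data on an unknown $d$-dimensional subspace of $\R^D$ with orthonormal basis $A$. Their score network has a linear encoder $V^\top$, a latent network, a linear decoder $V$ and a skip connection. All parts are trained together, and they prove that the learned encoder satisfies $\norm{\hat V\hat V^\top-AA^\top}_{\rm F}^2\le n^{-2/(d+5)+o(1)}$.

That paper closes by contrasting end-to-end training with a two-step method, which runs PCA and then learns the latent distribution. It prefers end-to-end training because this is closer to practice, and does not compare the accuracy of the two. Its bound leaves room for end-to-end training to be much worse: on noiseless data, PCA is exact with $d$ samples. We therefore ask two questions.

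\smallskip
\noindent{\it Q1. On noiseless data, does the error of the latent network really leak into the learned subspace?}

\smallskip
\noindent{\it Q2. On noisy data, is the learned subspace better or worse than the principal subspace? Can this be decided without knowing the latent distribution?}

\smallskip
Both answers are governed by the early-stopping time $t_0$, which is usually introduced only to keep the score from blowing up. Our contributions are as follows.

\smallskip
\noindent$\bullet$ On noiseless data, every local minimizer with moderately small loss has $\hat V\hat V^\top=AA^\top$ exactly, for any Lipschitz latent network. For small $t_0$, this applies to the estimator of \citet{chen2023} with probability tending to one (Theorem~\ref{thm:exact}).

\smallskip
\noindent$\bullet$ On data with noise variance $\sigma^2>0$, we prove a first-order expansion of the encoder for every $D=o(n)$. The squared error has order $D/n$, with an explicit constant. This holds even when the latent network memorizes the sample (Theorem~\ref{thm:risk}).

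\smallskip
\noindent$\bullet$ Our main result compares this constant with that of PCA (Theorem~\ref{thm:dominance}). In every latent dimension,
\[
\text{score matching is at least as accurate as PCA for all latent laws}\iff e^{t_0}-1\le2\sigma^2 .
\]
We also find the cases of equality and the largest possible gain. Rescaling the skip connection makes the estimator efficient in the limit $t_0\to0$.

\smallskip
\noindent$\bullet$ For every $t_0>0$, there are models with $D$ proportional to $n$ in which PCA has vanishing overlap with the truth and score matching does not (Theorem~\ref{thm:bbp}).

\subsection{Related work}

Most statistical work following \citet{chen2023} concerns rates for the score or the generated distribution; see \citet{oko2023} and \citet{yakovlev2025}. Two papers on the subspace itself are closest to ours. \citet{wang2024} use a network tailored to low-rank Gaussian mixtures and show that training is equivalent to subspace clustering, which is PCA for a single component. \citet{chen2025} treat noisy factor models with general latent laws and heterogeneous noise. They bound the error of a subspace computed from generated samples by $D^{5/4}n^{-1/(d+5)+o(1)}$, up to logarithms, and report numerical gains in small samples. Neither paper proves an advantage over PCA.

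Nonlinear denoisers and autoencoders can beat PCA in reconstruction error \citep{cui2023}. They can also find directions that are invisible in the covariance \citep{mendes2026,bardone2026,wang2026}. We work in the ordinary spiked model, where PCA is already rate optimal, and ask for a comparison that holds for all latent laws.

The asymptotic efficiency of score matching in parametric families is studied by \citet{koehler2023}. \citet{chewi2025} show that diffusion score matching is efficient in such families. Our problem has an unrestricted nuisance function, a growing dimension and a fixed $t_0>0$. Moreover, the network of \citet{chen2023} is misspecified when $\sigma>0$.

It is known that purpose-built estimators can exploit a non-Gaussian latent law. Examples are efficient errors-in-variables regression \citep{bickel1987} and empirical Bayes PCA \citep{zhong2022}. Sparse priors are also known to permit recovery below the spectral threshold \citep{lelarge2019}. Our contribution is to determine when plain score matching obtains such gains. Theorem~\ref{thm:dominance} has the form of the theorem of \citet{chernoff1958} on rank tests, which has a version for principal components of elliptical data \citep{hallin2014}. We know of no earlier result of this form for diffusion models.

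\smallskip
\noindent{\bf Notations}: We write $\norm{\cdot}$, $\norm{\cdot}_{\rm op}$ and $\norm{\cdot}_{\rm F}$ for the Euclidean, operator and Frobenius norms. For a matrix with $n$ rows, $\norm{M}_n=\norm{M}_{\rm F}/\sqrt n$. The symbols $\xi,\xi'$ denote standard Gaussian vectors independent of everything else, and $\phi_s$ is the density of $\sN(0,sI_d)$. For a law $\mu$ and $y\sim\mu$, we put $m_2(\mu)=\E\norm{y}^2$ and let $\sI_s(\mu)$ be the mutual information between $y$ and $y+\sqrt s\,\xi$. The Wasserstein-2 distance is $\sW$.

\section{Preliminaries}

\paragraph{Forward process and score network}
The Ornstein--Uhlenbeck process started at $x$ has marginals $X_t=\alpha(t)x+\sqrt{h(t)}\,\xi$, where $\alpha(t)=e^{-t/2}$ and $h(t)=1-e^{-t}$. For $V\in\R^{D\times d}$ with orthonormal columns and $f:\R^d\times[t_0,T]\to\R^d$, define
\begin{equation}\label{eq:net}
s_{V,f}(x,t)=\frac{V\big(f(V^\top x,t)-V^\top x\big)}{h(t)}-\frac{(I_D-VV^\top)x}{h(t)+\nu\alpha^2(t)} .
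\end{equation}
The constant $\nu\ge0$ is the noise variance assumed by the skip connection. Our main case is $\nu=0$, which gives the network $(Vf(V^\top x,t)-x)/h(t)$ of \citet{chen2023}. A positive $\nu$ gives the network of \citet{chen2025} with its noise variances frozen at $\nu$.

\paragraph{Score matching}
Given i.i.d.\ data $x_1,\dots,x_n$, the denoising objective of \citet{vincent2011} is
\[
\hL(s)=\frac1n\sum_{i=1}^n\int_{t_0}^T\E_{X_t|X_0=x_i}\Big\lVert s(X_t,t)+\frac{X_t-\alpha(t)x_i}{h(t)}\Big\rVert^2\dd t .
\]
This is the loss of \citet{chen2023} multiplied by $T-t_0$. We abbreviate $\hL(V,f)=\hL(s_{V,f})$. By PCA we mean the top $d$ eigenvectors of $\frac1n\sum_ix_ix_i^\top$.

\section{Loss decomposition}\label{sec:decomp}

We first eliminate the latent network from the loss. Our data model is the following.

\begin{assumption}\label{ass:data}
The data are $x=Az+\sigma\xi$, where $\sigma\ge0$ and $A\in\R^{D\times d}$ has orthonormal columns, $d<D$. The latent variable $z\sim P_z$ satisfies $\E e^{c\norm z^2}<\infty$ for some $c>0$, and $\Sigma=\E zz^\top\succ0$. The skip parameter satisfies $0\le\nu\le\sigma^2$.
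\end{assumption}

The law $P_z$ need not have a density. Three variances will appear throughout:
\[
u=e^{t_0}-1,\qquad \theta=u+\nu,\qquad \tau=u+\sigma^2 .
\]
Let $\mu_V$ be the empirical law of $V^\top x_1,\dots,V^\top x_n$.

\begin{lemma}\label{lem:profile}
Define $\Phi(\mu)=\frac12m_2(\mu)-\theta\,\sI_u(\mu)$. Then
\[
\inf_{f\ {\rm measurable}}\hL(V,f)={\rm const}-\frac2\theta\,\Phi(\mu_V)+e_T(V),\qquad |e_T(V)|\le\frac{m_2(\mu_V)}{e^T-1},
\]
where the constant does not depend on $V$.
\end{lemma}

The proof, in Appendix~\ref{app:decomp}, uses the I-MMSE formula of \citet{guo2005}; see \citet{kong2023} for its role in diffusion models. The first term of $\Phi$ is the PCA criterion. The second rewards projections whose smoothed law has low entropy, as in projection pursuit \citep{huber1985}. Its weight $\theta$ is set by early stopping, and $\theta=0$ gives PCA.

To describe the effect of this term, put
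\[
y=z+\sigma\xi,\qquad w=y+\sqrt u\,\xi',
\]
and let $q=P_z*\phi_\tau$ be the density of $w$. Define
\begin{equation}\label{eq:psi}
\psi(y)=y+\theta\,\E[\nabla\log q(w)\mid y],\qquad G=\E[\psi(y)z^\top],\qquad S=\E[\psi(y)\psi(y)^\top].
\end{equation}
The matrix $G$ is symmetric and positive definite (Appendix~\ref{app:moments}). The two constants to be compared are
\[
\cR=\tr(G^{-1}SG^{-1})\qquad\text{and}\qquad \Rp=\tr(\Sigma^{-1}+\sigma^2\Sigma^{-2}).
\]
The second is the value of the first at $\theta=0$.

\begin{example}
If $P_z=\sN(0,\Sigma)$, then $\psi(y)=(I_d-\theta(\Sigma+\tau I_d)^{-1})y$. The matrix factor cancels in $G^{-1}SG^{-1}$, so $\cR=\Rp$ for every $t_0$. Gaussian models therefore cannot separate the two methods.
\end{example}

\section{Subspace recovery on noiseless data}\label{sec:exact}

We now answer {\it Q1}. In this section $\sigma=\nu=0$. Put $\hat\Sigma=\frac1n\sum_iz_iz_i^\top$ and $\omega=1/u-1/(e^T-1)$.

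\begin{theorem}\label{thm:exact}
Suppose Assumption~\ref{ass:data} holds with $\sigma=0$.

\noindent{\bf 1)} Let $f(\cdot,t)$ be $\lambda$-Lipschitz for every $t$, and let $V$ be a local minimizer of $\hL(\cdot,f)$. If
\[
\hL(V,f)<\frac{\omega\,\lambda_{\min}(\hat\Sigma)}{(1+\lambda)^2},
\]
then $VV^\top=AA^\top$.

\noindent{\bf 2)} Fix $P_z$ and $\lambda$. Let $(\hat V,\hat f)$ minimize $\hL$ over all $V$ and over a class $\mathcal F_n$ of such Lipschitz functions. Suppose some network $\bar s$ of this form satisfies $\norm{\bar s(\cdot,t)-\nabla\log p_t}_{L^2(p_t)}\le\epsilon_n/h(t)$ on $[t_0,T]$, where $p_t$ is the density of $X_t$. Suppose $T\to\infty$ and $T\epsilon_n^2\to0$. If $t_0\le1$, which may depend on $n$, satisfies
\begin{equation}\label{eq:smallt}
u\log\det(I_d+\Sigma/u)\le\frac{\lambda_{\min}(\Sigma)}{3(1+\lambda)^2},
\end{equation}
then $\hat V\hat V^\top=AA^\top$ with probability tending to one, for any sequence of dimensions $D$.
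\end{theorem}

The proof is in Appendix~\ref{app:exact}.

\paragraph{The two methods coincide}
Theorem~1 of \citet{chen2023} supplies $\bar s$ for their network class. There $\lambda=10d(1+\beta)$, where $\beta$ is the Lipschitz constant of the latent score, $\epsilon_n=n^{-1/(d+5)+o(1)}$ and $T\asymp\log n$. Condition \eqref{eq:smallt} holds for all $t_0$ below a constant, and in particular for their final choice $t_0\to0$. Their subspace error is thus zero with probability tending to one. On that event, end-to-end training returns a minimizer of the two-step problem, with the basis of the principal subspace left free.

\section{Subspace estimation on noisy data}\label{sec:noisy}

We turn to {\it Q2}. From now on $\sigma>0$. The quantities $d,P_z,\sigma,\nu,t_0$ are fixed, and $D$ may grow with $n$. Put $\gamma=(D-d)/n$.

\begin{definition}\label{def:trained}
An estimator $(\hat V,\hat f)$ is \emph{well trained} if $T\ge2\log n$ and $\hL(\hat V,\hat f)\le\inf_{V,f}\hL(V,f)+o_P(\gamma)$, where the infimum allows all measurable $f$.
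\end{definition}

Bounded ReLU networks are dense in $L^2$ of any finite Borel measure. Hence the empirical risk minimizer over ReLU networks is well trained once the limits on size and Lipschitz constants grow fast enough. We place no upper bound on the size, so $\hat f$ may memorize the encoded sample.

\subsection{Exact estimation error}

Let $A_\perp$ complete $A$ to an orthogonal matrix. Given $V$, choose an orthogonal $U$ with $A^\top VU\succeq0$, and put $C(V)=A_\perp^\top VU$. Then $\norm{VV^\top-AA^\top}_{\rm F}^2=2\norm{C(V)}_{\rm F}^2$.

\begin{theorem}\label{thm:risk}
Suppose Assumption~\ref{ass:data} holds with $\sigma>0$, and $D=o(n)$. Every well-trained estimator satisfies, in Frobenius norm,
\[
C(\hat V)=\frac1n\sum_{i=1}^nA_\perp^\top x_i\,\psi(A^\top x_i)^\top G^{-1}+o_P(\sqrt\gamma).
\]
If $D$ is fixed, the rows of $\sqrt n\,C(\hat V)$ converge in law to independent $\sN(0,\sigma^2G^{-1}SG^{-1})$ vectors. If $D\to\infty$, then
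\[
\norm{\hat V\hat V^\top-AA^\top}_{\rm F}^2=\big(2\sigma^2\cR+o_P(1)\big)\frac{D-d}{n}.
\]
The same statements hold for PCA with $\theta=0$, that is, with $\psi(y)=y$ and $\cR=\Rp$.
\end{theorem}

The proof is in Appendix~\ref{app:risk}. The formula for PCA is classical and is included for comparison. The rate has no logarithmic factor and no exponent depending on $d$, although the latent network is unrestricted.

\subsection{Comparison with PCA}

\begin{theorem}\label{thm:dominance}
Fix $d\ge1$, $\sigma>0$ and $\nu\in[0,\sigma^2]$. Let $P_z$ range over the laws in Assumption~\ref{ass:data}.

\noindent{\bf 1)} If $e^{t_0}-1+\nu\le2\sigma^2$, then $\cR\le\Rp$ for every $P_z$. Equality holds if and only if $P_z$ is a centered Gaussian.

\noindent{\bf 2)} If $e^{t_0}-1+\nu>2\sigma^2$, then $\cR>\Rp$ for some finite Gaussian mixture $P_z$.

\noindent{\bf 3)} For every $t_0>0$,
\[
\inf_{P_z}\frac{\cR}{\Rp}=\Big(\frac{\sigma^2-\nu}{\sigma^2+e^{t_0}-1}\Big)^2 .
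\]

\noindent{\bf 4)} Let $\nu=\sigma^2$ and fix $P_z$. As $t_0\to0$, the matrix $\sigma^2G^{-1}SG^{-1}$ converges to the inverse Fisher information for a row of $C$ in the model where $P_z$ and $\sigma$ are known.
\end{theorem}

The proof is in Appendix~\ref{app:dominance}. We comment on the statement.

\paragraph{Origin of the threshold}
PCA weights a sample by its latent coordinate $y$. The efficient weight is $\E[z|y]=y+\sigma^2\nabla\log p_y(y)$, where $p_y$ is the density of $y$. By \eqref{eq:psi}, score matching moves from $y$ along a smoothed score with step length $\theta$. A step toward a target at distance $\sigma^2$ does no harm until its length exceeds $2\sigma^2$. The theorem shows that this picture survives both the smoothing and an anisotropic latent law.

\paragraph{Early stopping creates the gain}
Take $\nu=0$. By items 1 and 3, $\cR/\Rp\to1$ uniformly as $t_0\to0$. At the largest safe time, $t_0=\log(1+2\sigma^2)$, the ratio is at most one and has infimum $1/9$. Choosing a safe $t_0$ requires only a lower bound on $\sigma$.

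\paragraph{Adaptivity}
By item 4, a matched skip connection and a small $t_0$ bring score matching arbitrarily close to the Cram\'er--Rao bound, without any knowledge of $P_z$.

\subsection{Recovery below the spectral threshold}

When $D$ is proportional to $n$, the gain can decide whether the subspace is found at all. Take $d=1$, $\sigma=1$, $\nu=0$ and $D/n\to\gamma_0\in(0,\infty)$. PCA fails when $\E z^2<\sqrt{\gamma_0}$ \citep{baik2005,bgn2012}.

\begin{theorem}\label{thm:bbp}
Fix $t_0>0$, $c\in(e^{-t_0},1)$ and $\epsilon>0$. There is a bounded symmetric law $P_z$ with $\E z^2=c\sqrt{\gamma_0}$ for which the following holds. The overlap of PCA with $A$ tends to zero in probability, while every well-trained estimator satisfies
\[
|\hat V^\top A|\ge1-\frac{e^{-t_0}}{c}-\frac{\gamma_0^{1/4}}{\sqrt c}-\epsilon
\]
with probability tending to one.
\end{theorem}

The proof is in Appendix~\ref{app:bbp}. For every $t_0>0$, including the safe range of Theorem~\ref{thm:dominance}, the bound is positive when $\gamma_0$ and $\epsilon$ are small. It is close to one if, in addition, $t_0$ is large.

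\section{Proof sketch of main results}

\subsection{Proof sketch of Theorem~\ref{thm:exact}}
Tilting the encoder changes the input law of the latent network only to second order in the angle. The energy lost outside the encoder is also of second order. When the loss is small, the latter effect has the larger coefficient. Reducing the tilt then lowers the loss, however inaccurate $f$ is.

\subsection{Proof sketch of Theorem~\ref{thm:risk}}
We write $\Phi(\mu_V)$ as a sample average plus $\theta\,\KL(\mu_V*\phi_u\|q)$. The average has gradient $\psi$ and gives the expansion. The divergence measures overfitting by the latent network, and we must show that it hardly depends on $V$. The difficulty is that the encoder may align with a few samples when $D$ is nearly as large as $n$. We control increments of $\sqrt{\KL}$ by two Lipschitz functions of the orthogonal noise, and apply Gaussian concentration to both.

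\subsection{Proof sketch of Theorem~\ref{thm:dominance}}
We split $\nabla\log q$ into a linear part and a remainder. Tweedie's formula and Jensen's inequality then bound $\cR$ by a quadratic function of $G^{-1}$. The matrices $G$ and $\Sigma$ need not commute, and a rearrangement inequality handles the off-diagonal terms. Jensen's inequality is nearly tight for a widely spread latent law, which gives sharpness.

\subsection{Proof sketch of Theorem~\ref{thm:bbp}}
Rare large values carry variance but almost no entropy. For a sparse latent law, $\Phi$ therefore counts their energy $e^{t_0}$ times more heavily than that of the bulk. This lifts the signal above the spectral threshold. A uniform Wasserstein bound limits what a direction of pure noise can gain.

\section{Conclusion and discussion}

On noiseless data with a small stopping time, end-to-end score matching finds the same subspace as PCA. On noisy data, it is uniformly at least as accurate precisely when $e^{t_0}-1+\nu\le2\sigma^2$.

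\paragraph{Optimization}
Theorem~\ref{thm:exact} covers local minimizers, but the noisy results concern nearly global ones. We make no claim about the cost of finding them. In particular, recovery in the regime of Theorem~\ref{thm:bbp} is widely believed to be computationally hard.

\paragraph{Scope of the model}
Our analysis uses isotropic Gaussian noise and a known latent dimension. It measures the subspace and not the generated distribution. Whether a dominance threshold exists for heterogeneous noise or for curved manifolds is open.

\begin{thebibliography}{99}\small
\bibitem[Baik et al.(2005)]{baik2005} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem[Bardone et al.(2026)]{bardone2026} L. Bardone, C. Merger and S. Goldt. A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901.
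\bibitem[Benaych-Georges and Nadakuditi(2011)]{bgn2011} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.
\bibitem[Benaych-Georges and Nadakuditi(2012)]{bgn2012} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.
\bibitem[Bickel and Ritov(1987)]{bickel1987} P. J. Bickel and Y. Ritov. Efficient estimation in the errors in variables model. \emph{Ann. Statist.} 15, 1987.
\bibitem[Chen et al.(2023)]{chen2023} M. Chen, K. Huang, T. Zhao and M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. arXiv:2302.07194.
\bibitem[Chen et al.(2025)]{chen2025} M. Chen, R. Xu, Y. Xu and R. Zhang. Diffusion factor models: Generating high-dimensional returns with factor structure. arXiv:2504.06566.
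\bibitem[Chernoff and Savage(1958)]{chernoff1958} H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 1958.
\bibitem[Chewi et al.(2025)]{chewi2025} S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161.
\bibitem[Cui and Zdeborov\'a(2023)]{cui2023} H. Cui and L. Zdeborov\'a. High-dimensional asymptotics of denoising autoencoders. \emph{NeurIPS}, 2023.
\bibitem[Fournier and Guillin(2015)]{fournier2015} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem[Gordon(1988)]{gordon1988} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem[Guo et al.(2005)]{guo2005} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
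\bibitem[Hallin et al.(2014)]{hallin2014} M. Hallin, D. Paindaveine and T. Verdebout. Efficient R-estimation of principal and common principal components. \emph{J. Amer. Statist. Assoc.} 109, 2014.
\bibitem[Ho et al.(2020)]{ho2020} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Huber(1985)]{huber1985} P. J. Huber. Projection pursuit. \emph{Ann. Statist.} 13, 1985.
\bibitem[Koehler et al.(2023)]{koehler2023} F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. \emph{ICLR}, 2023.
\bibitem[Kong et al.(2023)]{kong2023} X. Kong, R. Brekelmans and G. Ver Steeg. Information-theoretic diffusion. \emph{ICLR}, 2023.
\bibitem[Lelarge and Miolane(2019)]{lelarge2019} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173, 2019.
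\bibitem[Mendes et al.(2026)]{mendes2026} V. Conde Mendes, L. Bardone, C. Koller, J. Medina Moreira, V. Erba, E. Troiani and L. Zdeborov\'a. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.
\bibitem[Montanari and Zhou(2022)]{montanari2022} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.
\bibitem[Oko et al.(2023)]{oko2023} K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
\bibitem[Polyanskiy and Wu(2016)]{polyanskiy2016} Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem[Song et al.(2021)]{song2021} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
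\bibitem[Vincent(2011)]{vincent2011} P. Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Comput.} 23, 2011.
\bibitem[Wang et al.(2024)]{wang2024} P. Wang, H. Zhang, Z. Zhang, S. Chen, Y. Ma and Q. Qu. Breaking the curse of dimensionality: Diffusion models efficiently learn low-dimensional distributions. arXiv:2409.02426.
\bibitem[Wang(2026)]{wang2026} R. Wang. Denoising is Stein: Moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043.
\bibitem[Wong and Shen(1995)]{wong1995} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 1995.
\bibitem[Yakovlev and Puchkin(2025)]{yakovlev2025} K. Yakovlev and N. Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. \emph{COLT}, 2025.
\bibitem[Zhong et al.(2022)]{zhong2022} X. Zhong, C. Su and Z. Fan. Empirical Bayes PCA in high dimensions. \emph{J. R. Stat. Soc. B} 84, 2022.
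\end{thebibliography}

\appendix

\section{Omitted proofs in Section~\ref{sec:decomp}}\label{app:decomp}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Split the residual in $\hL$ along the span of $V$ and its complement. With $\Pi=I_D-VV^\top$, the two parts are
\[
\frac{V\big(f(V^\top X_t,t)-\alpha V^\top x_i\big)}{h}\qquad\text{and}\qquad-\frac{\alpha\,\Pi x_i}{h+\nu\alpha^2}+c(t)\,\Pi\xi ,
\]
where $c(t)$ is a scalar independent of $V$. Substitute $s=e^t-1=h/\alpha^2$ and put $u_T=e^T-1$. Up to a constant, the second part contributes
\[
-m_2(\mu_V)\int_u^{u_T}\frac{\dd s}{(s+\nu)^2}=-m_2(\mu_V)\Big(\frac1\theta-\frac1{u_T+\nu}\Big).
\]
The first part is minimized by a conditional mean under $\mu_V$. Let ${\rm mmse}_s(\mu)$ be the least mean squared error in estimating $y\sim\mu$ from $y+\sqrt s\,\xi$. The I-MMSE formula \citep{guo2005} states that
\begin{equation}\label{eq:immse}
2\,\sI_u(\mu)=\int_u^\infty{\rm mmse}_s(\mu)\,s^{-2}\dd s .
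\end{equation}
So the first part contributes $2\sI_u(\mu_V)-2\sI_{u_T}(\mu_V)$. Thus $e_T(V)=m_2(\mu_V)/(u_T+\nu)-2\sI_{u_T}(\mu_V)$. Both terms lie in $[0,m_2(\mu_V)/u_T]$.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\noindent$\bullet$ {\bf Item 1}. Put $B=V^\top A$. Then $\hL(V,f)=\omega\kappa(B)+\ell(B)$, where
\[
\kappa(B)=\tr\big((I_d-B^\top B)\hat\Sigma\big),\qquad
\ell(B)=\frac1n\sum_i\int_{t_0}^T\frac{\E\norm{\alpha Bz_i-f(\alpha Bz_i+\sqrt h\,\xi,t)}^2}{h^2}\dd t .
\]
Since $\int_{t_0}^T\alpha^2h^{-2}\dd t=\omega$, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\big|\sqrt{\ell(B')}-\sqrt{\ell(B)}\big|\le(1+\lambda)\sqrt\omega\,\norm{(B'-B)\hat\Sigma^{1/2}}_{\rm F}.
\end{equation}

Suppose $VV^\top\ne AA^\top$. Then $B^\top Be=ce$ for a unit vector $e$ and some $c<1$. Put $b=B\hat\Sigma e$ and
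\[
\dot V=(1-c)^{-1}(I_D-VV^\top)Ae\,b^\top .
\]
Since $V^\top\dot V=0$, this is the velocity of a smooth curve of matrices with orthonormal columns. Along it $\dot B=be^\top$ and $\dot\kappa=-2\norm b^2$. By \eqref{eq:mink}, the upper right derivative of the loss is at most
\begin{equation}\label{eq:dini}
-2\sqrt\omega\,\norm b\Big(\sqrt\omega\,\norm b-(1+\lambda)\sqrt{\ell}\,\norm{\hat\Sigma^{1/2}e}\Big).
\end{equation}
The matrix $\hat\Sigma^{1/2}(I_d-B^\top B)\hat\Sigma^{1/2}$ is positive semidefinite with trace $\kappa$. Hence
\[
\norm b^2\ge(\lambda_{\min}(\hat\Sigma)-\kappa)\norm{\hat\Sigma^{1/2}e}^2 .
\]
The hypothesis implies $\omega(\lambda_{\min}(\hat\Sigma)-\kappa)>(1+\lambda)^2\ell$. So \eqref{eq:dini} is negative, which contradicts local minimality.

\smallskip
\noindent$\bullet$ {\bf Item 2}. Let $m_s$ be the posterior mean of $z\sim P_z$ given $z+\sqrt s\,\xi$. The true score satisfies $u\hL(\nabla\log p)\le\frac1n\sum_ik(z_i)$, where
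\[
k(z)=\int_u^\infty\E_\xi\norm{z-m_s(z+\sqrt s\,\xi)}^2\,\frac{u\dd s}{s^2}.
\]
By \eqref{eq:immse} and the maximum entropy property of Gaussians, $\E k=2u\sI_u(P_z)\le u\log\det(I_d+\Sigma/u)$. The measure $us^{-2}\dd s$ has mass one, so Jensen's inequality gives $\E k^2\le16\E\norm z^4$. The average of the $k(z_i)$ therefore concentrates, uniformly in $u$.

Next, $\hL(\hat V,\hat f)\le\hL(\bar s)\le2\hL(\nabla\log p)+2\mathcal E$, where $\mathcal E\ge0$ is the empirical integrated squared distance between $\bar s$ and the true score. We have
\[
u\,\E\mathcal E\le u\epsilon_n^2\int_{t_0}^Th^{-2}\dd t\le(1+eT)\epsilon_n^2\to0 .
\]
By \eqref{eq:smallt}, $u\hL(\hat V,\hat f)\le\frac23\lambda_{\min}(\Sigma)/(1+\lambda)^2+o_P(1)$. Since $u\omega\to1$ and $\hat\Sigma\to\Sigma$, item 1 applies with probability tending to one.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:noisy}}

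From here on, constants hidden in $\lesssim$ depend only on $d,P_z,\sigma,t_0$. Whenever $D=O(n)$, we have $\sup_Vm_2(\mu_V)=O_P(1)$. Lemma~\ref{lem:profile} and Definition~\ref{def:trained} then give
\begin{equation}\label{eq:nearmax}
\Phi(\mu_{\hat V})\ge\sup_V\Phi(\mu_V)-o_P(\gamma).
\end{equation}
PCA satisfies \eqref{eq:nearmax} with $\theta=0$. Appendices~\ref{app:moments} and \ref{app:risk} hold for every $\theta\in[0,\tau]$, so they cover both methods.

\subsection{Moment identities}\label{app:moments}

Let $\rho=\nabla\log q$. We first record the growth bounds
\begin{equation}\label{eq:growth}
q(w)\gtrsim e^{-\norm w^2/\tau},\qquad\norm{\nabla^k\log q(w)}\lesssim(1+\norm w)^k\quad(k=1,2,3).
\end{equation}
The first follows from $\norm{w-z}^2\le2\norm w^2+2\norm z^2$. For the second, note that $\E[e^{\norm{z-w}^2/(2\tau)}\mid w]=(2\pi\tau)^{-d/2}/q(w)$. The first bound and Markov's inequality then give $\E[\norm{z-w}^k\mid w]\lesssim(1+\norm w)^k$. The derivatives of $\log q$ are the posterior cumulants of $(z-w)/\tau$, with an extra term $-I_d/\tau$ when $k=2$.

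Define the commuting matrices
\[
\Lambda=\Sigma+\sigma^2I_d,\qquad\Omega=\Sigma+\tau I_d,\qquad K=I_d-\theta\Omega^{-1}\succ0 .
\]
They satisfy
\begin{equation}\label{eq:alg}
\tau\Lambda-u\Sigma=\sigma^2\Omega,\qquad K\Omega=\Sigma+(\tau-\theta)I_d .
\end{equation}
Let $\eta=\rho(w)+\Omega^{-1}w$ and $\bar\eta=\E[\eta\mid y]$. Put $\Delta=\E\eta\eta^\top$ and $\Gamma=\E\bar\eta\bar\eta^\top$. Then $\psi(y)=Ky+\theta\bar\eta$ and $0\preceq\Gamma\preceq\Delta$.

Integration by parts gives $\E[\rho(w)w^\top]=-I_d$. Hence $\E[\eta w^\top]=0$ and $\E[\eta\rho(w)^\top]=\Delta$. Tweedie's formula gives $\E[y|w]=w+u\rho(w)$ and $\E[z|w]=w+\tau\rho(w)$. Since $z\to y\to w$ is a Markov chain,
\[
\E[\bar\eta y^\top]=\E[\eta y^\top]=u\Delta,\qquad\E[\bar\eta z^\top]=\E[\eta z^\top]=\tau\Delta .
\]
Therefore
\begin{equation}\label{eq:GS}
G=K\Sigma+\theta\tau\Delta\succ0,\qquad S=K^2\Lambda+\theta u(K\Delta+\Delta K)+\theta^2\Gamma .
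\end{equation}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Let $Y$ and $N$ be the matrices with rows $y_i=A^\top x_i$ and $\zeta_i=A_\perp^\top x_i$. The entries of $N$ are i.i.d.\ $\sN(0,\sigma^2)$ and independent of $Y$. We write $\E_N$ for expectation given $Y$. For $M\in\R^{n\times d}$ with rows $m_i$, put $p_M=\frac1n\sum_i\phi_u(\cdot-m_i)$.

Since $\Phi$ is invariant under orthogonal maps, we may take
\[
V=AB+A_\perp C,\qquad B=(I_d-C^\top C)^{1/2},\qquad\norm C_{\rm op}\le1 .
\]
The encoded sample is $YB+NC$. Write $F(C)=\Phi(\mu_V)$ and $\hat C=C(\hat V)$. Note that $1/n\le\gamma\to0$.

\smallskip
\noindent$\bullet$ {\bf A good event}. For a small constant $b_0>0$, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] $\frac1n\sum_ie^{b_0\norm{y_i}^2}\lesssim1$.
\item[(ii)] The averages of $\psi(y_i)y_i^\top$ and of $\nabla\psi(y_i)$ are within $n^{-1/3}$ of their means.
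\item[(iii)] $\KL(p_Y\|q)\le n^{-3/4}$.
\item[(iv)] For every nonempty set $J$ of rows, $\frac1n\norm{N_J}_{\rm op}^2\lesssim\gamma+\frac{|J|}n\log\frac{en}{|J|}$. In particular, $\norm N_{\rm op}\lesssim\sqrt n$.
\end{itemize}
Item (i) is the law of large numbers, and (ii) is Chebyshev's inequality. For (iii), the density $p_Y$ has mean $q$ and pointwise variance $\lesssim q/n$. Lemma~\ref{lem:hell}(a) and (c), with $R^2$ a large multiple of $\log n$, give $\E\KL(p_Y\|q)\lesssim n^{-5/6}\log n$. For (iv), use
\[
\mathbb P\big(\norm{N_J}_{\rm op}>\sigma(\sqrt{|J|}+\sqrt{D-d}+t)\big)\le e^{-t^2/2}
\]
with $t^2=6|J|\log(en/|J|)$, and take a union bound. We work on this event.

\smallskip
\noindent$\bullet$ {\bf A preliminary rate}. The population law of $V^\top x$ is the law $\bar\mu_C$ of $Bz+\sigma\xi$. Put $\bar F(C)=\Phi(\bar\mu_C)$. For a random vector $v$ with law $\mu$, in any dimension, define
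\begin{equation}\label{eq:K}
\sK_s(v)=\KL\big(\mu*\sN(0,sI)\,\|\,\sN(0,sI)\big)=\frac{m_2(\mu)}{2s}-\sI_s(\mu).
\end{equation}
Then
\[
\bar F(C)=\tfrac12(1-\theta/\tau)\,\E\norm{Bz}^2+\theta\,\sK_\tau(Bz)+{\rm const}.
\]
Let $\bar B=(C^\top C)^{1/2}$. The map $z\mapsto(Bz,\bar Bz)$ is an isometry, and divergence from a product law is superadditive. So $\sK_\tau(z)\ge\sK_\tau(Bz)+\sK_\tau(\bar Bz)$. With $M=\bar B\Sigma\bar B/\tau$, the maximum entropy bound gives
\[
2\sK_\tau(\bar Bz)\ge\tr M-\log\det(I_d+M)\gtrsim\norm C_{\rm F}^4 .
\]
Also $\E\norm z^2-\E\norm{Bz}^2\gtrsim\norm C_{\rm F}^2$. Therefore
\begin{equation}\label{eq:quartic}
\bar F(0)-\bar F(C)\gtrsim\norm C_{\rm F}^4 .
\end{equation}

Let $\Psi(M,C)$ be the $\sW$ distance between the empirical law of the pairs $(y_i,m_i)$ and the population law of $(y,C^\top\zeta)$. The vector $C^\top\zeta_i$ has the law of $\sigma\bar Bg_i$ with $g_i\sim\sN(0,I_d)$. Hence, for all $\norm C_{\rm op}\le1$,
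\[
\E_N\Psi(NC,C)\lesssim\E_g\,\sW\Big(\frac1n\sum_i\delta_{(y_i,g_i)},\ {\rm law}(y,g)\Big).
\]
The right side does not depend on $C$. Its mean is $O(n^{-c})$ for some $c>0$, because empirical measures of a sub-Gaussian law in fixed dimension converge in $\sW$ at a polynomial rate \citep[Theorem~1]{fournier2015}. We may assume $c\le1/3$. Lemma~\ref{lem:net} with $r=\sqrt d$ now gives $\sup_C\sW(\mu_V,\bar\mu_C)=O_P(\gamma^c)$. By Lemma~\ref{lem:w2}, $\sup_C|F-\bar F|=O_P(\gamma^c)$. Together with \eqref{eq:nearmax} and \eqref{eq:quartic}, this shows that with probability tending to one
\[
\norm{\hat C}_{\rm F}\le\gamma^{c_1},\qquad c_1=c/5 .
\]

\smallskip
\noindent$\bullet$ {\bf Splitting the objective}. The information $\sI_u(\mu)$ is the entropy of $\mu*\phi_u$ minus a constant. Hence
\begin{equation}\label{eq:split}
\Phi(\mu)=\int\chi\dd\mu+\theta\,\KL(\mu*\phi_u\|q)+{\rm const},\qquad\chi(y)=\tfrac12\norm y^2+\theta\,\E\log q(y+\sqrt u\,\xi).
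\end{equation}
We have $\nabla\chi=\psi$. By \eqref{eq:growth}, $\norm{\nabla^k\chi(y)}\lesssim(1+\norm y)^k$ for $k=1,2,3$.

Fix $r\in[\sqrt\gamma,2\gamma^{c_1}]$ and consider all $C$ with $\norm C_{\rm F}\le r$. Let $R^2$ be a sufficiently large constant multiple of $\log(1/\gamma)$. Any power of $R$ times a positive power of $r$ tends to zero. All terms $o(r^2)$ below are uniform in $r$ and $C$. By (i),
\begin{equation}\label{eq:tail}
\frac1n\sum_i(1+\norm{y_i})^2\,\mathbf 1\{\norm{y_i}>R\}\lesssim\gamma^2 .
\end{equation}

\smallskip
\noindent$\star$ {\bf The sample average}. Put $\delta_i=(B-I_d)y_i+C^\top\zeta_i$. Since $B-I_d=-\frac12C^\top C+O(r^4)$, we have $\frac1n\sum_i\norm{\delta_i}^2\lesssim r^2$. Let $J$ be the set of indices with $\norm{y_i}>R$ or $\norm{C^\top\zeta_i}>\sqrt r$. By \eqref{eq:tail} and $\norm{NC}_n\lesssim r$, we have $|J|\lesssim rn$. Then (iv) gives
\[
\frac1n\sum_{i\in J}\norm{\delta_i}^2\lesssim r^4+r^2\big(\gamma+r\log(1/r)\big)\lesssim r^{5/2}.
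\]
Define $H_i=\nabla\psi(y_i)\mathbf 1\{\norm{y_i}\le R\}$ and
\[
e_i=\chi(y_i+\delta_i)-\chi(y_i)-\psi(y_i)^\top\delta_i-\tfrac12\delta_i^\top H_i\delta_i .
\]
For $i\notin J$ we have $\norm{\delta_i}\le2\sqrt r$, and Taylor's theorem gives $|e_i|\lesssim R^3\sqrt r\,\norm{\delta_i}^2$. For every $i$,
\[
|e_i|\lesssim R^2\norm{\delta_i}^2+\norm{y_i}\norm{\delta_i}\mathbf 1\{\norm{y_i}>R\}.
\]
This follows from the Hessian bound when $\norm{y_i}\le R$ and $\norm{\delta_i}\le1$, and from the linear growth of $\psi$ otherwise. Using \eqref{eq:tail} and the Cauchy--Schwarz inequality, we obtain
\[
\frac1n\sum_i|e_i|\lesssim R^3r^{5/2}+r\gamma=o(r^2).
\]

Replacing $\delta_i$ by $C^\top\zeta_i$ in the quadratic term costs $O(R^2r^3)$. Given $Y$, Bernstein's inequality and a $1/4$-net of the unit sphere show that, with probability at least $1-1/n$,
\[
\max_{j,k}\Big\lVert\frac1n\sum_i(H_i)_{jk}(\zeta_i\zeta_i^\top-\sigma^2I)\Big\rVert_{\rm op}\lesssim R^2\sqrt{\gamma+\frac{\log n}n}=o(1).
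\]
By (ii) and \eqref{eq:tail}, the quadratic term therefore averages to $\frac{\sigma^2}2\tr(C^\top C\,\E\nabla\psi)+o(r^2)$. With $Z=\frac1n\sum_i\zeta_i\psi(y_i)^\top$, the linear term averages to
\[
\langle Z,C\rangle-\tfrac12\tr\big(C^\top C\,\E[\psi(y)y^\top]\big)+o(r^2).
\]
Stein's identity gives $\E[\psi(y)y^\top]-\sigma^2\E\nabla\psi=G$. Hence
\begin{equation}\label{eq:avg}
\frac1n\sum_i\big(\chi(y_i+\delta_i)-\chi(y_i)\big)=\langle Z,C\rangle-\tfrac12\tr(CGC^\top)+o(r^2).
\end{equation}

\smallskip
\noindent$\star$ {\bf The divergence}. We use the functionals $\sH$ and $\Tail$ of Lemma~\ref{lem:hell}. The conditional mean $\bar p=\E_Np_{Y+NC}$ is the average of the densities of $\sN(y_i,uI_d+\sigma^2C^\top C)$. By (i), both $\bar p$ and $p_Y$ satisfy the moment condition of Lemma~\ref{lem:hell}(c). Joint convexity of $\sH^2$ gives
\[
\sH(\bar p,p_Y)\le\sH\big(\sN(0,uI_d+\sigma^2C^\top C),\sN(0,uI_d)\big)\lesssim r^2 .
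\]
The Gaussian Poincar\'e inequality and $\norm{\nabla\phi_u}^2\lesssim\phi_u$ give $\Var_Np_{Y+NC}(w)\lesssim r^2\bar p(w)/n$. Since $r^2\ge\gamma\ge1/n$, we have $(r^2/n)^{5/6}\le r^2\gamma^{2/3}$. So Lemma~\ref{lem:hell}(c) yields
\[
\E_N\sH(p_{Y+NC},p_Y)\lesssim r^2+r\gamma^{1/3},\qquad\E_N\Tail(p_{Y+NC})+\Tail(p_Y)\lesssim\gamma\le r^2 .
\]
Apply Lemma~\ref{lem:net} to $\Psi(M)=\sH(p_{Y+M},p_Y)+\Tail(p_{Y+M})$, which is Lipschitz by Lemma~\ref{lem:hell}(b). Passing from $Y+NC$ to $YB+NC$ changes $\Psi$ by $O(r^2)$. By Lemma~\ref{lem:hell}(a), outside an event of probability $1/n$,
\[
\sup_{\norm C_{\rm F}\le r}\Big|\sqrt{\KL(p_{YB+NC}\|q)}-\sqrt{\KL(p_Y\|q)}\Big|\lesssim\varepsilon:=R(r^2+r\gamma^{1/3}).
\]
By (iii) and $1/n\le\gamma$,
\begin{equation}\label{eq:div}
\big|\KL(p_{YB+NC}\|q)-\KL(p_Y\|q)\big|\lesssim\varepsilon^2+\varepsilon\gamma^{3/8}=o(r^2).
\end{equation}
The last step uses $r\gamma^{1/3+3/8}\le r^2\gamma^{5/24}$.

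\smallskip
\noindent$\bullet$ {\bf Putting the terms together}. Apply \eqref{eq:split}, \eqref{eq:avg} and \eqref{eq:div} to the $O(\log n)$ radii $r=2^j\sqrt\gamma\le2\gamma^{c_1}$, $j\ge0$. With probability tending to one, uniformly over $\norm C_{\rm F}\le\gamma^{c_1}$,
\[
F(C)-F(0)=\langle Z,C\rangle-\tfrac12\tr(CGC^\top)+o(1)\big(\norm C_{\rm F}^2+\gamma\big).
\]
The quadratic is maximized at $C^*=ZG^{-1}$, and $\E\norm{C^*}_{\rm F}^2=\sigma^2\cR\gamma$. So both $C^*$ and $\hat C$ lie in this region with probability tending to one. By \eqref{eq:nearmax},
\[
\lambda_{\min}(G)\norm{\hat C-C^*}_{\rm F}^2\le o_P(1)\big(\norm{\hat C-C^*}_{\rm F}^2+\gamma\big).
\]
This proves the expansion. Given $Y$, the $D-d$ rows of $\sqrt n\,C^*$ are i.i.d.\ $\sN(0,\sigma^2G^{-1}S_nG^{-1})$, where $S_n=\frac1n\sum_i\psi(y_i)\psi(y_i)^\top\to S$ in probability. Both limit statements follow. \qed

\subsection{Proof of Theorem~\ref{thm:dominance}}\label{app:dominance}

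Choose coordinates in which $\Sigma$ is diagonal. Put $G_0=K\Sigma$, $W_0=G_0^{-1}$ and $W=G^{-1}$.

\smallskip
\noindent$\bullet$ {\bf Item 1}. Define the diagonal matrices
\[
Q=\frac{2uK+\theta I_d}{\tau}\succ0,\qquad P=K^2\Lambda-QG_0,
\]
and the function $\varphi(W)=\tr(W^2P)+\tr(WQ)$. Substitute $\theta\Delta=(G-G_0)/\tau$ into \eqref{eq:GS}. Cyclicity of the trace gives
\begin{equation}\label{eq:phi}
\cR=\tr(W^2S)=\varphi(W)-\theta^2\tr\big(W^2(\Delta-\Gamma)\big),\qquad\varphi(W_0)=\tr(\Sigma^{-2}\Lambda)=\Rp .
\end{equation}
We show that $\varphi(W)\le\varphi(W_0)$. Put $E=W_0-W$. Then
\[
\varphi(W_0)-\varphi(W)=\tr(EL)-\tr(E^2P),\qquad L=2W_0P+Q=2K\Lambda\Sigma^{-1}-Q .
\]
By \eqref{eq:alg},
\[
L=\frac{2\sigma^2-\theta}{\tau}\,I_d+\frac{2\sigma^2(\tau-\theta)}{\tau}\,\Sigma^{-1}.
\]
Since $\theta\le2\sigma^2$ and $\theta\le\tau$, the entries $l_j$ of $L$ are nonnegative and nonincreasing in $\Sigma_{jj}$. The entries $g_j$ of $G_0$ are increasing in $\Sigma_{jj}$. Hence
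\[
g_kl_j+g_jl_k\ge g_jl_j+g_kl_k\qquad\text{for all }j,k.
\]
From $G\succeq G_0$ we get $0\preceq G_0^{1/2}EG_0^{1/2}\preceq I_d$, and so $EG_0E\preceq E$. Also $P=\frac12G_0(L-Q)\preceq\frac12G_0L$. As $E$ is symmetric,
\[
\tr(EL)\ge\tr(EG_0EL)=\sum_{j,k}E_{jk}^2\,g_kl_j\ge\sum_{j,k}E_{jk}^2\,g_jl_j=\tr(E^2G_0L)\ge2\tr(E^2P).
\]
Thus $\varphi(W_0)-\varphi(W)\ge\frac12\tr(EL)\ge0$. Since $\Gamma\preceq\Delta$, \eqref{eq:phi} gives $\cR\le\Rp$.

Equality forces $\Gamma=\Delta$, so $\eta$ is almost surely a function of $y$. But $\eta$ is a continuous function of $w$, and $w$ has a positive density given $y$. So $\eta$ is constant, and $q$ is Gaussian with covariance $\Omega$. Since $\Omega=\E ww^\top$, its mean is zero. Characteristic functions now give $P_z=\sN(0,\Sigma)$. Conversely, this law has $\Delta=\Gamma=0$.

\smallskip
\noindent$\bullet$ {\bf Item 2}. If $z$ has i.i.d.\ symmetric coordinates, both risks are $d$ times their one-dimensional values. So let $d=1$. The sign of $\cR-\Rp$ is that of $\Sigma^2S-\Lambda G^2$. By \eqref{eq:alg} and \eqref{eq:GS},
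\begin{equation}\label{eq:sign}
\frac{\Sigma^2S-\Lambda G^2}{\theta\Sigma^2\Delta}=\theta\,\frac\Gamma\Delta-2\sigma^2\,\frac{K\Omega}{\Sigma}-\frac{\theta\tau^2\Lambda\Delta}{\Sigma^2}.
\end{equation}
Take $P_z=\frac12\sN(-a,a^2)+\frac12\sN(a,a^2)$ and let $a\to\infty$. With $b=a^2+\tau$,
\[
\eta(w)=-\frac wb+\frac ab\tanh\frac{aw}b+\frac w{2a^2+\tau}.
\]
So $a\,\eta(as)\to\tanh s-s/2$, with linear growth uniformly in $a$. Hence $a^2\Delta$ converges to a positive constant. Moreover $|\eta'|\le2/a^2$, and the Gaussian Poincar\'e inequality gives
\[
\Delta-\Gamma=\E\Var(\eta\mid y)\le4u/a^4 .
\]
Thus $\Gamma/\Delta\to1$, and \eqref{eq:sign} tends to $\theta-2\sigma^2>0$.

\smallskip
\noindent$\bullet$ {\bf Item 3}. Put $\kappa=1-\theta/\tau=(\sigma^2-\nu)/\tau$ and $\hat z=\E[z|w]$. Tweedie's formula gives
\begin{equation}\label{eq:convex}
\psi(y)=\kappa y+(1-\kappa)\E[\hat z\mid y],\qquad G=\kappa\Sigma+(1-\kappa)\E\hat z\hat z^\top\preceq\Sigma .
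\end{equation}
In particular, $W_{jj}\ge1/\Sigma_{jj}$. Let $M=\E[\psi(y)y^\top]=K\Lambda+\theta u\Delta$. By \eqref{eq:alg},
\[
M=\frac u\tau\,G+\frac{\sigma^2}\tau\big(\Sigma+(\tau-\theta)I_d\big).
\]
The second term is diagonal, and it is at least $\kappa\Lambda$ because $\tau-\theta\le\sigma^2$. So $(WM)_{jj}\ge\kappa\Lambda_{jj}/\Sigma_{jj}$. Projecting $\psi(y)$ onto linear functions of $y$ gives $S\succeq M\Lambda^{-1}M^\top$. Hence
\[
\cR\ge\norm{WM\Lambda^{-1/2}}_{\rm F}^2\ge\sum_j(WM)_{jj}^2/\Lambda_{jj}\ge\kappa^2\,\Rp .
\]

For the matching upper bound, it again suffices to treat $d=1$. Let $z$ be symmetric on $\{0,\pm a\}$ with variance $v$, and let $a\to\infty$. Rounding $w$ to the nearest atom has mean squared error $O(a^2e^{-a^2/(8\tau)})$, so $G\to v$. By \eqref{eq:convex}, $\sqrt S\le\kappa\sqrt{v+\sigma^2}+\sqrt v$. Thus $\limsup_a\cR/\Rp\le(\kappa+\sqrt v/\sigma)^2$. Now let $v\to0$.

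\smallskip
\noindent$\bullet$ {\bf Item 4}. Put $g(y)=\E[z|y]$ and $\mathcal I=\E[g(y)g(y)^\top]\succeq\Sigma\Lambda^{-1}\Sigma\succ0$. Consider the model $x=(AB+A_\perp C)z+\sigma\xi$, with $B=(I_d-C^\top C)^{1/2}$. Its likelihood score at $C=0$ is
\[
\sigma^{-2}\E[A_\perp^\top x\,z^\top\mid x]=\sigma^{-2}A_\perp^\top x\,g(y)^\top .
\]
So the Fisher information is block diagonal, with block $\mathcal I/\sigma^2$ for each row of $C$.

For $\nu=\sigma^2$, \eqref{eq:convex} reads $\psi(y)=\E[\hat z|y]$, and $\hat z=\E[g(y)|w]$. For any Lipschitz function $\tilde g$, the following holds in $L^2$:
\[
\norm{\psi(y)-g(y)}\le\norm{\hat z-g(y)}\le\norm{\tilde g(w)-g(y)}\le{\rm Lip}(\tilde g)\sqrt{ud}+\norm{\tilde g(y)-g(y)} .
\]
Lipschitz functions are dense, so $\psi\to g$ in $L^2$ as $u\to0$. Hence $G\to\mathcal I$ and $S\to\mathcal I$. \qed

\subsection{Proof of Theorem~\ref{thm:bbp}}\label{app:bbp}

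Here $\theta=u$ and $\tau=e^{t_0}$. Put $v=c\sqrt{\gamma_0}$, so that $v<\sqrt{\gamma_0}<\tau v$. Let $z$ take each of the values $\pm\sqrt{v/\delta}$ with probability $\delta/2$, and be zero otherwise. The constant $\delta>0$ will be chosen small. The data matrix is $X=\mathbf zA^\top+\Xi$, where $\mathbf z=(z_1,\dots,z_n)^\top$ and $\Xi$ is standard Gaussian. We use two known facts, with convergence in probability.
\begin{itemize}
\item[(F1)] Since $\norm{\mathbf z}_n^2\to v<\sqrt{\gamma_0}$, we have $\norm X_{\rm op}^2/n\to(1+\sqrt{\gamma_0})^2$. The overlap of the top right singular vector with $A$ tends to zero \citep{bgn2012}.
\item[(F2)] Let $\Xi'$ be a standard Gaussian matrix with $(1-\delta+o(1))n$ rows and $D$ columns, and let $e$ be an independent unit vector. If $\vartheta>\gamma_0+\sqrt{\gamma_0(1-\delta)}$, the top eigenvalue of $\frac1n\Xi'^\top\Xi'+\vartheta ee^\top$ tends to $\vartheta+(1-\delta)\vartheta/(\vartheta-\gamma_0)$. This is Theorem~2.1 of \citet{bgn2011} for the Marchenko--Pastur law.
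\end{itemize}
Fact (F1) gives the claim about PCA. For any law $\mu$ on $\R$ with finite second moment,
\begin{equation}\label{eq:info}
\sI_u(\mu)=c_0+\frac{m_2(\mu)}{2\tau}-\KL(\mu*\phi_u\|\phi_\tau),\qquad c_0=\frac12\log\frac\tau u-\frac1{2\tau}.
\end{equation}
By \eqref{eq:nearmax}, $\hat V$ maximizes the following function up to $o_P(1)$:
\[
F(V)=2\Phi(\mu_V)+2uc_0=\frac{\norm{XV}_n^2}\tau+2u\,\KL(\mu_V*\phi_u\|\phi_\tau).
\]

\smallskip
\noindent$\bullet$ {\bf Upper bound}. Joint convexity of the divergence gives $2u\KL(\mu*\phi_u\|\phi_\tau)\le\sW^2(\mu,\sN(0,1))$. We have $XV=(V^\top A)\mathbf z+\Xi V$. By (F1) and Lemma~\ref{lem:gordon}, uniformly over unit vectors $V$,
\begin{equation}\label{eq:upper}
F(V)\le\frac{(1+\sqrt{\gamma_0})^2}\tau+\big(|V^\top A|\sqrt v+\sqrt{\gamma_0}\big)^2+o_P(1).
\end{equation}

\smallskip
\noindent$\bullet$ {\bf Lower bound}. Let $J=\{i:z_i\ne0\}$ and $\hat\delta=|J|/n\to\delta$. Write $\mu_V=(1-\hat\delta)\mu'+\hat\delta\mu''$ according to $J^c$ and $J$. Revealing the component adds at most the binary entropy ${\sf h}(\hat\delta)$, so
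\[
\sI_u(\mu_V)\le{\sf h}(\hat\delta)+(1-\hat\delta)\sI_u(\mu')+\hat\delta\,\sI_u(\mu'').
\]
By \eqref{eq:info}, $\sI_u(\mu')\le c_0+m_2(\mu')/(2\tau)$. The maximum entropy bound gives $\sI_u(\mu'')\le\frac12\log(1+\norm X_{\rm op}^2/(n\hat\delta u))$. Let $\iota(\delta)$ denote deterministic quantities that vanish as $\delta\to0$. Uniformly in $V$,
\[
F(V)\ge\frac{\norm{X_{J^c}V}^2+\tau\norm{X_JV}^2}{\tau n}-\iota(\delta)-o_P(1).
\]
Put $b=X^\top\mathbf z/(\sqrt n\norm{\mathbf z})$. Then $\norm{X_JV}^2/n\ge(b^\top V)^2$ and $\norm b^2\to v+\gamma_0$. Given $\mathbf z$, the matrix $X_{J^c}$ is standard Gaussian and independent of $b$. Apply (F2) with $e=b/\norm b$ and $\vartheta=\tau v+\gamma_0<\tau(v+\gamma_0)$. Since
\[
\vartheta+\frac{\vartheta}{\vartheta-\gamma_0}=(1+\sqrt{\gamma_0})^2+\tau v\Big(1-\frac{\sqrt{\gamma_0}}{\tau v}\Big)^2,
\]
we obtain
\[
\sup_VF(V)\ge\frac{(1+\sqrt{\gamma_0})^2}\tau+v\Big(1-\frac1{c\tau}\Big)^2-\iota(\delta)-o_P(1).
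\]
Comparing with \eqref{eq:upper} at $V=\hat V$ gives
\[
|\hat V^\top A|\ge1-\frac1{c\tau}-\sqrt{\gamma_0/v}-\iota(\delta)-o_P(1).
\]
Choose $\delta$ with $\iota(\delta)<\epsilon$. \qed

\section{Helper lemmas}

\paragraph{Continuity of the objective} The first lemma is a variant of a result of \citet{polyanskiy2016}.

\begin{lemma}\label{lem:w2}
If $m_2(\mu),m_2(\mu')\le m^2$, then $|\Phi(\mu)-\Phi(\mu')|\lesssim m\,\sW(\mu,\mu')$.
\end{lemma}
\begin{proof}
By \eqref{eq:K}, $\Phi$ is a linear combination of $m_2$ and $\sK_u$. The bound for $m_2$ is the Cauchy--Schwarz inequality. Let $(v,v')$ be an optimal coupling of $\mu$ and $\mu'$. The function $g=\log((\mu*\phi_u)/\phi_u)$ is convex, and $u\nabla g$ is the posterior mean of $v$ given $v+\sqrt u\,\xi$. Nonnegativity of the divergence and convexity give
\[
\sK_u(v')\ge\E g(v'+\sqrt u\,\xi)\ge\sK_u(v)+\E\langle\nabla g(v+\sqrt u\,\xi),v'-v\rangle\ge\sK_u(v)-\frac mu\,\sW(\mu,\mu').
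\]
Now exchange the roles of $\mu$ and $\mu'$.
\end{proof}

\paragraph{Divergence and Hellinger distance} Comparing these two by truncation is standard \citep{wong1995}. We need a version for increments. For $R\ge1$, put
\[
\sH(p,p')=\norm{\sqrt p-\sqrt{p'}}_{L^2},\qquad\Tail(p)^2=\int(\norm w-R/2)_+^2\,p(w)\dd w .
\]

\begin{lemma}\label{lem:hell}
{\rm(a)} For densities $p,p'\le(2\pi u)^{-d/2}$ with finite second moments,
\[
\big|\sqrt{\KL(p\|q)}-\sqrt{\KL(p'\|q)}\big|\lesssim R\,\sH(p,p')+\Tail(p)+\Tail(p').
\]
{\rm(b)} The maps $M\mapsto\sH(p_M,p')$ and $M\mapsto\Tail(p_M)$ are $O(1)$-Lipschitz for $\norm{\cdot}_n$.

\noindent{\rm(c)} Let $p$ be a random density with mean $\bar p$ and $\Var p(w)\le\epsilon\,\bar p(w)$. Suppose $\int e^{b\norm w^2}\bar p\lesssim1$ for a constant $b>0$. Then $\E\sH^2(p,\bar p)\lesssim\epsilon^{5/6}$ and $\E\Tail(p)^2\lesssim e^{-bR^2/8}$.
\end{lemma}
\begin{proof}
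(a) Put $k(s)=(2s^2\log s-s^2+1)^{1/2}$. Then $\sqrt{\KL(p\|q)}=\norm{k(\sqrt{p/q})}_{L^2(q)}$. For $s\ne1$, $k'(s)=2s\log s/k(s)$. This is bounded near $0$ and $1$, and is $O(\sqrt{\log s})$ at infinity. So $k'(s)^2\lesssim1+\log_+s$. By \eqref{eq:growth}, $\log_+(p/q)$ and $\log_+(p'/q)$ are $\lesssim1+\norm w^2$. By the triangle inequality in $L^2(q)$, the square of the left side is
\[
\lesssim\int(1+\norm w^2)\big(\sqrt p-\sqrt{p'}\big)^2\dd w .
\]
The region $\norm w\le R$ contributes at most $2R^2\sH^2(p,p')$. On its complement, use $1+\norm w^2\le8(\norm w-R/2)^2$ and $(\sqrt p-\sqrt{p'})^2\le p+p'$.

(b) The squared Hellinger distance between $\sN(m,uI_d)$ and $\sN(m',uI_d)$ is at most $\norm{m-m'}^2/(4u)$. Joint convexity gives $\sH(p_M,p_{M'})\le\norm{M-M'}_n/(2\sqrt u)$. The claim for $\Tail$ is Minkowski's inequality.

(c) Pointwise,
\[
\E(\sqrt p-\sqrt{\bar p})^2\le\min(2\bar p,\ \Var p/\bar p)\le2\epsilon^{5/6}\bar p^{1/6}.
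\]
H\"older's inequality gives $\int\bar p^{1/6}\le(\int e^{b\norm w^2}\bar p)^{1/6}(\int e^{-b\norm w^2/5})^{5/6}\lesssim1$. Finally, $\E\Tail(p)^2=\Tail(\bar p)^2$, and $(\norm w-R/2)_+^2\lesssim e^{b\norm w^2-bR^2/8}$.
\end{proof}

\paragraph{Uniform Gaussian concentration} Let $N$ be as in Appendix~\ref{app:risk}, with $1/n\le\gamma\le1$.

\begin{lemma}\label{lem:net}
Let $\Psi$ be a function, possibly depending on $Y$, with $|\Psi(M,C)-\Psi(M',C')|\lesssim\norm{M-M'}_n+\norm{C-C'}_{\rm F}$. Fix $r>0$. Outside an event of probability $1/n$, the bound $\norm N_{\rm op}\lesssim\sqrt n$ implies
\[
\sup_{\norm C_{\rm F}\le r}\big(\Psi(NC,C)-\E_N\Psi(NC,C)\big)\lesssim r\gamma^{1/3}.
\]
\end{lemma}
\begin{proof}
Take an $r\sqrt\gamma$-net of the ball with at most $(3/\sqrt\gamma)^{d(D-d)}$ points. For fixed $C$, the map $N\mapsto\Psi(NC,C)$ is $O(r/\sqrt n)$-Lipschitz in Frobenius norm. By Gaussian concentration and a union bound, with probability at least $1-1/n$ all deviations on the net are
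\[
\lesssim r\sqrt{\gamma\log(3/\sqrt\gamma)+\frac{\log n}n}\lesssim r\gamma^{1/3}.
\]
Moving to the nearest net point changes each of the two terms by $O(r\sqrt\gamma)$.
\end{proof}

\paragraph{Projections of pure noise} The last bound is due to \citet{montanari2022}. We include a proof of the uniform form that we use. For $y\in\R^n$, let $\mathcal W(y)$ be the $\sW$ distance between the empirical law of its entries and $\sN(0,1)$.

\begin{lemma}\label{lem:gordon}
If $\Xi\in\R^{n\times D}$ is standard Gaussian and $D/n\to\gamma_0$, then $\sup_{\norm V=1}\mathcal W(\Xi V)\le\sqrt{\gamma_0}+o_P(1)$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1)$ and consider the compact set
\[
\mathcal Y=\{y\in\R^n:\ \mathcal W(y)\ge\sqrt{\gamma_0}+\epsilon,\ \norm y_n\le2+\sqrt{\gamma_0}\}.
\]
Let $g\in\R^n$ and $g'\in\R^D$ be independent standard Gaussian vectors. Apply the min-max comparison inequality of \citet{gordon1988} to $\min_{V,y}\max_{\norm e=1}e^\top(\Xi V-y)$. It gives
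\[
\mathbb P\Big(\min_{\norm V=1,\,y\in\mathcal Y}\norm{\Xi V-y}<1\Big)\le2\,\mathbb P\big({\rm dist}(g,\mathcal Y)-\norm{g'}\le1\big).
\]
The function $\mathcal W$ is $1$-Lipschitz for $\norm\cdot_n$, and $\mathcal W(g)\to0$ in probability. So ${\rm dist}(g,\mathcal Y)\ge\sqrt n(\sqrt{\gamma_0}+\epsilon-o_P(1))$, while $\norm{g'}=\sqrt n(\sqrt{\gamma_0}+o_P(1))$. The right side therefore tends to zero. Since $\norm\Xi_{\rm op}\le(2+\sqrt{\gamma_0})\sqrt n$ with probability tending to one, the claim follows.
\end{proof}

\end{document}
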